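\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\begin{center}\LARGE\bf
The maximal angle between $3\times 3$ copositive matrices: a short proof
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\medskip
\begin{quote}{\bf Abstract}.
Gourion showed in 2025 that the maximal angle between copositive matrices of order 3 is $\frac34\pi$, and he found all pairs attaining it. We give a short, self-contained proof of both statements. A quadratic identity reduces them to the case of one positive semidefinite and one nonnegative matrix, where it suffices to compare three eigenvalues. The identity holds in every order. Together with known results, it shows that the maximal angle in order 4 is also $\frac34\pi$.
\end{quote}
\begin{quote}{\bf Mathematics Subject Classification.} 15B48, 52A40.\end{quote}
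\begin{quote}{\bf Key words.} Copositive cone, maximal angle, antipodal pair.\end{quote}

\section{Introduction}

The space of real symmetric matrices of order $n$ is equipped with the inner product $\langle A,B\rangle=\operatorname{Tr}AB$ and its norm $\|\cdot\|$. Such a matrix $A$ is called copositive when $x^TAx\geq0$ for all $x\geq0$. Inequalities between vectors, and the absolute value $|x|$, are understood entrywise. We write $\mathcal C_n$, $\mathcal P_n$ and $\mathcal N_n$ for the cones of copositive, positive semidefinite and entrywise nonnegative symmetric matrices. Clearly $\mathcal P_n+\mathcal N_n\subset\mathcal C_n$, and Diananda \cite{Di} proved that equality holds for $n\leq4$. Two maximal angles are attached to these cones:
\[
\theta_n:=\max_{\substack{A,B\in\mathcal C_n\\ \|A\|=\|B\|=1}}\arccos\langle A,B\rangle,
\qquad
\gamma_n:=\max_{\substack{P\in\mathcal P_n,\ N\in\mathcal N_n\\ \|P\|=\|N\|=1}}\arccos\langle P,N\rangle .
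\]

The study of $\theta_n$ began with Hiriart-Urruty and Seeger \cite{HiSe}, who obtained $\theta_2=3\pi/4$. Goldberg and Shaked-Monderer \cite{GoSh} proved that both angles tend to $\pi$ as $n\to\infty$, and that $\gamma_3=\gamma_4=3\pi/4$. Gourion \cite{Go} then established that $\theta_3=3\pi/4$ and described the extremal pairs. His proof is the only one known to us. It separates six sign patterns of the pair $(A,B)$, and treats two of them by solving first order optimality conditions.

The proof below treats all pairs at once and uses only the spectral theorem and elementary inequalities. Section 2 contains two lemmas, which are essentially known but are proved in full. The new step is identity (\ref{key}) in Section 3, from which both the bound and the extremal pairs follow. Section 4 records what this identity gives in higher orders.

\section{Preliminaries}

By a permutation of a matrix we mean a simultaneous permutation of its rows and columns. For a pair, the same permutation is applied to both matrices.

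\subsection{Copositive matrices of order 3}

The first lemma is the easy case $n=3$ of Diananda's theorem \cite{Di}. We recall the standard proof by completing a square.

\begin{lemma}\label{split}
Every $A\in\mathcal C_3$ belongs to $\mathcal P_3+\mathcal N_3$.
\end{lemma}

\begin{proof}
A matrix $S\in\mathcal C_2$ is nonnegative if $s_{12}\geq0$. Otherwise it is positive semidefinite, since $y^TSy\geq|y|^TS|y|\geq0$ for all $y$. So it suffices to write $A=R+(0\oplus S)$ with $R\in\mathcal P_3\cup\mathcal N_3$ and $S\in\mathcal C_2$.

Two of the entries $a_{12},a_{13},a_{23}$ are both nonnegative or both negative. After a permutation,
\[
A=\begin{bmatrix}a&b^T\\ b&D\end{bmatrix}\quad\text{with } b\geq0\text{ or } b<0 .
\]
If $b\geq0$, take $S=D$, so that $R\in\mathcal N_3$. If $b<0$, copositivity forces $a>0$, and we take
\[
R=\frac1a\begin{bmatrix}a\\ b\end{bmatrix}\begin{bmatrix}a\\ b\end{bmatrix}^T\in\mathcal P_3,
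\qquad S=D-\frac1a\,bb^T .
\]
For $y\geq0$, the vector $x=(-b^Ty/a,\;y)$ is nonnegative, whence $y^TSy=x^TAx\geq0$.
\end{proof}

\subsection{The angle between $\mathcal P_3$ and $\mathcal N_3$}

Put $c=1/\sqrt2$ and
\begin{equation}\label{F}
F(X,Y):=\|X\|^2+\|Y\|^2+\frac2c\,\langle X,Y\rangle .
\end{equation}
For $X,Y$ of unit norm, $F(X,Y)=\frac2c\,(c+\langle X,Y\rangle)$. Thus $F(X,Y)\geq0$ means that their angle is at most $3\pi/4$, and $F(X,Y)=0$ means that it equals $3\pi/4$.

The next proof is the eigenvalue argument of Goldberg and Shaked-Monderer \cite[Section 2]{GoSh}, arranged so as to display the case of equality.

\begin{lemma}\label{PN}
Let $P\in\mathcal P_3$ and $N\in\mathcal N_3$. Then $F(P,N)\geq0$. If $F(P,N)=0$, then after a permutation
\begin{equation}\label{pair}
P=\frac r2\,(e-v)(e-v)^T,\qquad N=\frac r{\sqrt2}\,(ev^T+ve^T),
\end{equation}
where $r\geq0$, $e=(1,0,0)^T$, and $v=(0,s,t)^T$ is a nonnegative unit vector.
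\end{lemma}

\begin{proof}
Split the spectral decomposition of $N$ according to sign: $N=N_+-N_-$ with $N_\pm\in\mathcal P_3$ and $N_+N_-=0$. Then
\[
F(P,N)=\|P-\sqrt2\,N_-\|^2+2\sqrt2\,\langle P,N_+\rangle+\delta,
\qquad \delta:=\|N_+\|^2-\|N_-\|^2 .
\]
The first two terms are nonnegative. Let $\lambda_1\geq\lambda_2\geq\lambda_3$ be the eigenvalues of $N$. Their sum $\operatorname{Tr}N$ is nonnegative. Also $|\lambda_3|\leq\lambda_1$, because $|x^TNx|\leq|x|^TN|x|\leq\lambda_1$ for every unit vector $x$.
\begin{itemize}
\item If $\lambda_2<0$, then $\lambda_1\geq|\lambda_2|+|\lambda_3|$, so $\delta=\lambda_1^2-\lambda_2^2-\lambda_3^2>0$.
\item If $\lambda_2\geq0$, then $\delta\geq\lambda_2^2+(\lambda_1^2-\lambda_3^2)\geq0$.
\end{itemize}
Hence $F(P,N)\geq0$, and equality forces $P=\sqrt2\,N_-$, $\lambda_2=0$ and $\lambda_3=-\lambda_1$.

In that case $\operatorname{Tr}N=0$, so the diagonal of $N$ vanishes and $0=\det N=2n_{12}n_{13}n_{23}$. After a permutation $n_{23}=0$, which gives the stated form of $N$. Finally,
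\[
2(ev^T+ve^T)=(e+v)(e+v)^T-(e-v)(e-v)^T
\]
with $e+v$ orthogonal to $e-v$, so $P=\sqrt2\,N_-=\frac r2(e-v)(e-v)^T$.
\end{proof}

\section{The maximal angle of $\mathcal C_3$}

\begin{theorem}[Gourion \cite{Go}]\label{main}
One has $\theta_3=3\pi/4$. Two nonzero matrices of $\mathcal C_3$ form this angle if and only if, up to their order, a permutation and positive scalar factors, they are
\begin{equation}\label{extremal}
\begin{bmatrix}
1/2&-\sqrt{a_{22}/2}&-\sqrt{a_{33}/2}\\
-\sqrt{a_{22}/2}&a_{22}&\sqrt{a_{22}a_{33}}\\
-\sqrt{a_{33}/2}&\sqrt{a_{22}a_{33}}&a_{33}
\end{bmatrix},\quad
\begin{bmatrix}
0&\sqrt{a_{22}}&\sqrt{a_{33}}\\
\sqrt{a_{22}}&0&0\\
\sqrt{a_{33}}&0&0
\end{bmatrix}
\end{equation}
for some $a_{22},a_{33}\geq0$ with $a_{22}+a_{33}=1/2$.
\end{theorem}

The pair (\ref{extremal}) is the pair (\ref{pair}) with $r=1$, $a_{22}=s^2/2$ and $a_{33}=t^2/2$. Its members lie in $\mathcal P_3$ and $\mathcal N_3$ respectively, have norm 1, and have inner product $-1/\sqrt2$. They are therefore copositive and form the angle $3\pi/4$. It remains to prove the upper bound and to show that no other pair attains it.

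\subsection{The upper bound}

Let $A,B\in\mathcal C_3$ have norm 1. By Lemma \ref{split}, write
\[
A=P+N,\qquad B=Q+M,\qquad P,Q\in\mathcal P_3,\quad N,M\in\mathcal N_3 .
\]
Then
\begin{equation}\label{key}
\begin{split}
F(A,B)={}&c\,F(P+Q,\,N+M)+(1-c)\bigl[F(P,M)+F(Q,N)\bigr]\\
&+2\Bigl(\frac1c-c\Bigr)\bigl[\langle P,Q\rangle+\langle N,M\rangle\bigr].
\end{split}
\end{equation}
Indeed, by (\ref{F}) each side expands to
\begin{multline*}
\|P\|^2+\|Q\|^2+\|N\|^2+\|M\|^2+2\bigl[\langle P,N\rangle+\langle Q,M\rangle\bigr]\\
+\frac2c\bigl[\langle P,M\rangle+\langle Q,N\rangle+\langle P,Q\rangle+\langle N,M\rangle\bigr].
\end{multline*}
The three values of $F$ on the right of (\ref{key}) are nonnegative by Lemma \ref{PN}. So are $\langle P,Q\rangle$ and $\langle N,M\rangle$, being inner products of two positive semidefinite matrices and of two nonnegative matrices. All coefficients are positive since $0<c<1$. Hence $F(A,B)\geq0$, that is, the angle between $A$ and $B$ is at most $3\pi/4$.

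\subsection{The case of equality}

If the angle equals $3\pi/4$, every term on the right of (\ref{key}) vanishes. Since $F(P+Q,N+M)=0$, Lemma \ref{PN} gives $P+Q=ww^T$ for some vector $w$. Being positive semidefinite, $P$ and $Q$ both vanish on $w^\perp$, so both are multiples of $ww^T$. As $\langle P,Q\rangle=0$, one of them is zero. Exchanging $A$ and $B$ if necessary, assume $Q=0$.

Now $\|N\|^2=F(Q,N)=0$, so $(A,B)=(P,M)$. By Lemma \ref{PN}, this pair has the form (\ref{pair}) after a permutation, with $r=\|A\|=1$. This proves Theorem \ref{main}. \qed

\section{Concluding remark}

Identity (\ref{key}) holds in every order and for every $c\neq0$ in (\ref{F}). Given $n\geq2$, take $c=-\cos\gamma_n$, which lies in $(0,1]$ because $\gamma_n\geq\gamma_2\geq3\pi/4$. By the definition of $\gamma_n$,
\[
F(P,N)\geq(\|P\|-\|N\|)^2\geq0\qquad\text{for all }P\in\mathcal P_n,\ N\in\mathcal N_n .
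\]
Then (\ref{key}) gives $\langle A,B\rangle\geq-c$ for all $A,B\in\mathcal P_n+\mathcal N_n$ of unit norm. Since this cone contains $\mathcal P_n$ and $\mathcal N_n$, it follows that \emph{the maximal angle of $\mathcal P_n+\mathcal N_n$ equals $\gamma_n$ for every $n\geq2$}. This answers a question in \cite[Section 6]{GoSh}.

In particular, the equalities $\mathcal C_4=\mathcal P_4+\mathcal N_4$ \cite{Di} and $\gamma_4=3\pi/4$ \cite[Section 2]{GoSh} yield $\theta_4=3\pi/4$, a value left open in \cite{Go}. For $n\geq5$ the cone $\mathcal C_n$ is larger than $\mathcal P_n+\mathcal N_n$, and the argument does not determine $\theta_n$.

\end{document}
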